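# Stochastic Gradient Learning by Vote: the Perceptron Reaches the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Perceptron performs stochastic gradient descent on the cost

$$C(f)=\int \Big(\max_c f_c(x)-y\cdot f(x)\Big)\,dP(x,y).$$

This cost is minimized by $f=0$ for every problem, and on noisy data the iterates $f_t$ never settle. We prove that they nevertheless contain the full solution. With a fixed Gaussian kernel, or with any number of random association units that tends to infinity, the share of votes

$$v_{T,c}(x)=\frac1T\,\#\{t<T:\ f_t \text{ assigns } x \text{ to class } c\}$$

converges almost surely in $L^1$ to $P(c\mid x)$, provided that the nonzero class probabilities are bounded away from zero. The voted Perceptron then reaches the Bayes error with a constant gain and no regularization. If a fixed fraction of the training labels is redrawn at random, it does so for every distribution.

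**Résumé**

Le Perceptron est une descente stochastique de gradient sur un coût dont les poids nuls sont toujours un minimum. Nous montrons que les votes de ses états successifs convergent pourtant vers les probabilités conditionnelles des classes, pourvu que celles qui ne sont pas nulles restent loin de zéro. Le résultat vaut à pas constant, sans régularisation, pour un noyau gaussien fixé. Si une fraction fixe des étiquettes est tirée à nouveau au hasard, le vote atteint l'erreur de Bayes pour toute distribution.

**Keywords:** Perceptron, Stochastic gradient, Bayes consistency, Voting

**Topic:** Theory

## 1 Introduction

In (Bottou, 1991), several learning rules are identified as stochastic gradient descents, and their consistency is tied to reaching a global minimum of the cost. For the first example, the Perceptron (Rosenblatt, 1958), this route is closed. If every class is possible at every pattern, each minimizer gives all classes the same score. In later terminology, the loss is not classification calibrated (Bartlett, Jordan and McAuliffe, 2006).

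The same paper suggests studying the distribution of the iterates under a hypothesis on the noise. We follow this suggestion, and find that the fluctuations of the Perceptron encode the conditional probabilities of the classes.

The classical results stop well short of this. The Perceptron converges on data separable with a margin (Novikoff, 1962), and stays bounded on any finite training set (Block and Levin, 1970). The *voted Perceptron* (Freund and Schapire, 1999) lets all past states vote, and is analysed through margin bounds. With two classes and a rich kernel, bounds of this kind give twice the Bayes error for the rate of mistakes, and four times for the vote. The usual consistency theorems for kernel methods need a calibrated loss, with vanishing regularization (Steinwart, 2005) or vanishing gains (Lei, Shi and Guo, 2018). The large deviation theory of the long-run distribution (Azizian, Iutzeler, Malick and Mertikopoulos, 2024) concerns smooth costs and small gains in finite dimension.

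Two works are closer. It was observed in (Gelfand, Chen, van der Maaten and Welling, 2010) that the predictions of the Perceptron reproduce, on average, the feature moments of the training labels. For smooth likelihoods, (Babichev and Bach, 2018) proposed averaging the predictions of a constant gain algorithm, and argued that this is optimal in infinite dimension. Their argument starts from a stationary distribution of the weights. Such a distribution need not exist (section 3.3). Our proof does without it, and covers both the logistic loss and the discontinuous Perceptron rule.

Section 2 defines the algorithm and the vote. Section 3 gives examples, and shows that averaging the weights is no substitute for voting. Section 4 states and proves the convergence theorems.

## 2 Stochastic Gradient and Votes

### 2.1 Framework

An example $z=(x,y)$ consists of a pattern $x$ in a closed set $\mathcal X\subset\mathbb R^d$ and one of $q$ classes, coded as a vertex $y$ of the probability simplex $\Sigma\subset\mathbb R^q$. The examples $(x_t,y_t)$, $t\ge0$, are independent with law $P$. We denote by $\mu$ the law of $x$, and by $p(x)=E(y\mid x)$ the vector of class probabilities. The Bayes error is $1-\int\max_c p_c\,d\mu$.

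The system computes one score per class, $f_c(x)=w_c\cdot\varphi(x)$, from fixed features $\varphi(x)$. Only the kernel $k(x,x')=\varphi(x)\cdot\varphi(x')$ matters. The score functions form a Hilbert space $\mathcal H$, the product of $q$ copies of the reproducing kernel space of $k$, in which

$$\langle f,\,a\,k(x,\cdot)\rangle=a\cdot f(x)\qquad(a\in\mathbb R^q).$$

Fix $\tau\ge0$, let $\mathrm{Ent}(s)=-\sum_c s_c\log s_c$, and put

$$\Phi(a)=\max_{s\in\Sigma}\ \big(a\cdot s+\tau\,\mathrm{Ent}(s)\big).\tag{1}$$

The output $\theta(a)$ is a maximizer in (1). For $\tau=0$ it is the vertex of the class with the highest score, ties going to the first such class. For $\tau>0$ it is the softmax of $a/\tau$. The loss is

$$J(z,f)=\Phi(f(x))-y\cdot f(x).$$

This is the Perceptron loss if $\tau=0$ and the logistic loss if $\tau>0$.

### 2.2 The vote

With a constant gain $\epsilon>0$, stochastic gradient descent reads

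$$f_0=0,\qquad f_{t+1}=f_t+\epsilon\,\big(y_t-\theta(f_t(x_t))\big)\,k(x_t,\cdot).\tag{2}$$

After $T$ examples, the vote is

$$v_T(x)=\frac1T\sum_{t<T}\theta(f_t(x)),\tag{3}$$

and $x$ is assigned to a class with the largest share. For $\tau=0$, rule (2) acts only on mistakes, the value of $\epsilon$ is irrelevant, and (3) is the voted Perceptron.

### 2.3 Variations

*Finite networks.* The run that produces $v_T$ may use a kernel $k_T$ in place of $k$ throughout. This allows a finite number of features that grows with $T$. A fixed kernel is the case $k_T=k$.

*Redrawn labels.* Each training label may be replaced, with a fixed probability $\rho\in(0,1)$, by a uniformly random class. This changes $p_c$ into $(1-\rho)p_c+\rho/q$ and leaves the Bayes rule unchanged. It is a random form of the practice, mentioned in (Bottou, 1991), of placing the targets inside the range of the sigmoid.

## 3 Examples

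We shall need $\mathcal H$ to be dense in $L^2(\mu;\mathbb R^q)$. This holds if $\iint k\,d\nu\,d\nu>0$ for every nonzero signed measure $\nu=g\mu$ with $g\in L^2(\mu)$.

### 3.1 Rosenblatt's Perceptron

Append a constant $1$ to the input and normalize it, so that $\mu$ is carried by an open hemisphere. Take as features the outputs $1\{\omega_i\cdot x>0\}$ of $m$ association units with independent standard Gaussian weights $\omega_i$, divided by $\sqrt m$.

Intersections of two half-spaces form a class of finite VC dimension. By the uniform law of large numbers (Vapnik and Chervonenkis, 1971), the kernel almost surely converges uniformly, as $m\to\infty$, to

$$k(x,x')=\frac{\pi-\mathrm{angle}(x,x')}{2\pi}.$$

This is a strictly decreasing function of $|x-x'|$. If $\iint k\,d\nu\,d\nu=0$, then $\nu$ vanishes on almost every affine half-space of the original inputs. Its Fourier transform vanishes, and so $\nu=0$. Thus $\mathcal H$ is dense for every input distribution.

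### 3.2 Potential functions

The potential function method (Aizerman, Braverman and Rozonoer, 1964) applies (2) directly, with a kernel such as $e^{-|x-x'|^2/\sigma^2}$ or $e^{-|x-x'|/\sigma}$. These kernels decrease strictly with the distance. Their Fourier transforms are positive, so $\mathcal H$ is dense for every $\mu$ and every fixed width $\sigma$.

### 3.3 Two counterexamples

Take a Gaussian kernel and two classes $-$ and $+$, with ties going to $-$. Write $g=f_+-f_-$.

**Averaging the weights can fail.** The vote is often replaced by the average of the $f_t$ (Freund and Schapire, 1999; Collins, 2002). Take $\tau=0$, $\epsilon=1/2$, and two patterns with $k(x',x'')=\beta<1/4$. Pattern $x''$ has probability $\beta$ and is always labelled $+$. Pattern $x'$ is labelled $+$ with probability $1-2\beta$.

Until the first mistake on $x''$, the function $g$ is either $0$ or $k(x',\cdot)$. That mistake eventually occurs, when $g=0$. Afterwards $g$ is either $k(x'',\cdot)$ or $k(x'',\cdot)-k(x',\cdot)$, and $x''$ is always well classified. The value $g(x')$ is $\beta$ after a positive example at $x'$, and $\beta-1$ after a negative one. Its average therefore tends to $-\beta$.

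The averaged Perceptron thus has limiting error $(1-\beta)(1-2\beta)$, which is close to one for small $\beta$. The Bayes error is below $2\beta$.

**The weights may have no stationary distribution.** Let $\mu$ be uniform on $[0,1]$. Choose a Borel set $B$ such that $B$ and its complement both have positive measure in every interval. Let $p_+$ be $3/4$ on $B$ and $1/4$ elsewhere.

Suppose that (2) has an invariant probability $\pi$ on $\mathcal H$. The bounded increments of a stationary sequence have mean zero. By density of $\mathcal H$, it follows that $p_+(x)=\int\theta_+(f(x))\,d\pi(f)$ almost everywhere. The right side is lower semicontinuous for every $\tau\ge0$. It therefore exceeds $1/2$ on some interval, a contradiction.

Theorem 2 applies to both problems.

## 4 Convergence

### 4.1 Sufficient Conditions

#### 4.1.1 Weak convergence

**Theorem 1.** *Let $P$, $\tau\ge0$ and $\epsilon>0$ be arbitrary. Assume that*

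*i) $k$ is continuous, $|k|\le1$, and $\mathcal H$ is dense in $L^2(\mu;\mathbb R^q)$;*

*ii) the $k_T$ are nonrandom Borel positive semidefinite kernels, $|k_T|\le 1$, and $k_T\to k$ uniformly.*

*Then, with probability 1, $v_T\to p$ weakly in $L^2(\mu;\mathbb R^q)$. If $\tau=0$, the proportion of mistakes among the first $T$ examples tends with probability 1 to $1-\int|p|^2d\mu$.*

This limit is exactly the asymptotic error of the nearest neighbor rule (Cover and Hart, 1967). The proof is short. It rests on Novikoff's bound, used as in (Gelfand et al., 2010) and in defensive forecasting (Vovk, Takemura and Shafer, 2005).

Weak convergence does not imply consistency. The vote could oscillate faster and faster in $x$, have the right local averages, and still elect the wrong class on a set of fixed measure. The main theorem excludes this.

#### 4.1.2 Convergence to the Bayes rule

**Theorem 2.** *Assume i), ii), and*

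*iii) there is $\delta>0$ such that $p_c(x)\in\{0\}\cup[\delta,1]$ for every class $c$ and almost every $x$;*

*iv) either $\tau>0$, or $k(x,x')$ is a strictly decreasing function of $|x-x'|$.*

*Then, with probability 1,*

$$\int|v_T(x)-p(x)|\,d\mu(x)\longrightarrow0,$$

*and the error of the voted classifier converges to the Bayes error.*

Assertion iii) is the hypothesis on the noise. It holds for deterministic labels. It also holds for any problem in which each label can be replaced by each other label with at least some fixed positive probability. Nothing is required of $\mu$, and $p$ may be discontinuous everywhere.

**Corollary 3.** *Use a kernel of section 3.2, or the network of section 3.1 with any number of units $m_T\to\infty$. Redraw the training labels with any fixed probability $\rho\in(0,1)$. Then, for every distribution $P$, the error of the voted Perceptron on the original problem converges to the Bayes error with probability 1.*

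Indeed, the redrawn labels satisfy iii) with $\delta=\rho/q$. For the network, we condition on the association units. Theorem 2 shows that $(v_{T,c}-\rho/q)/(1-\rho)$ converges to the original $p_c$ in $L^1(\mu)$, and this transformation does not change the elected class.

### 4.2 Proof of Theorem 1

Dividing the scores by $\epsilon$ replaces $\tau$ by $\tau/\epsilon$, so we take $\epsilon=1$ from now on. The dependence of the run on $T$ is left implicit, and each run is continued beyond time $T$. Put

$$a_t=y_t-\theta(f_t(x_t)),\qquad r_t(x)=\theta(f_t(x))-p(x),\qquad \ell_t=-a_t\cdot f_t(x_t).$$

Then $|a_t|^2\le2$. Comparing $\theta(f_t(x_t))$ with $y_t$ in (1) gives $\ell_t\ge-c_0$, where $c_0=\tau\log q$.

If the bounded function $u$ depends only on the examples before time $t$, then

$$m_t(u)=a_t\cdot u(x_t)+\int r_t\cdot u\,d\mu\tag{4}$$

is a martingale difference. Its conditional variance is at most $2\|u\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We shall use countably many times the following consequence of Azuma's inequality and the Borel–Cantelli lemma.

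**(M)** *Given, for each $T$, martingale differences bounded by a constant independent of $T$, the average of the first $T$ of them tends to $0$ with probability 1.*

By i), the space $\mathcal H$ is separable and consists of bounded continuous functions. Fix an orthonormal basis $(u_j)$. It satisfies

$$\sum_j\|u_j\|_\mu^2=q\int k(x,x)\,d\mu\le q.\tag{5}$$

In the norm associated with $k_T$, rule (2) gives

$$0\le\|f_T\|_{k_T}^2=\sum_{t<T}\big(|a_t|^2k_T(x_t,x_t)-2\ell_t\big)\le2(1+c_0)T.\tag{6}$$

Hence, in the norm of $\mathcal H$,

$$\Big\|\frac1T\sum_{t<T}a_tk(x_t,\cdot)\Big\|^2\le\frac{2(1+c_0)}T+2\sup|k_T-k|\longrightarrow0.\tag{7}$$

Take the inner product with $u_j$ and apply (M) to $m_t(u_j)$. We obtain $\int(v_T-p)\cdot u_j\,d\mu\to0$ for every $j$. The $v_T$ are bounded and the $u_j$ span a dense subspace of $L^2$, so $v_T\to p$ weakly.

For $\tau=0$, the conditional probability of a mistake at time $t$ is $1-\int\theta(f_t)\cdot p\,d\mu$. By (M), the proportion of mistakes is $1-\int v_T\cdot p\,d\mu+o(1)$, which has the stated limit. ∎

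### 4.3 Link with Stationary Processes: Proof of Theorem 2

Although the weights may have no stationary distribution, the scores at a random pattern, seen from a random time, have stationary limits. The construction is in the manner of (Furstenberg, 1977). The limit records rapid oscillations in $x$ as extra randomness, as a Young measure does (Tartar, 1979). We show that (6) leaves no energy for these oscillations, and conclude with the monotonicity argument of (Minty, 1963).

Modify $p$ on a null set so that iii) holds everywhere. Let $I(x)=\{c:p_c(x)>0\}$. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^q$ onto the vectors that vanish outside $I(x)$ and have sum zero. Let $\Phi_I$ be the maximum (1) restricted to the face of $\Sigma$ spanned by the classes in $I$.

Fix a sequence of examples for which all our uses of (M) are valid, and for which the empirical law of blocks of $n$ consecutive examples converges weakly to $P^{\otimes n}$ for every $n$. Almost every sequence qualifies. The rest of the proof concerns this fixed sequence.

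#### 4.3.1 The stationary limit

Draw $t$ uniformly in $\{0,\dots,T-1\}$, and independently draw a test pattern $x$ from $\mu$. For $l\in\mathbb Z$, put

$$(X_l,Y_l,A_l)=(x_{t+l},y_{t+l},a_{t+l}),\qquad F_l=\Pi_xf_{t+l}(x),\qquad S_l=\theta(f_{t+l}(x)),$$

where negative times are replaced by $0$. Let $Q_T$ be the joint law of $x$ and these sequences, in the product topology. Write

$$Z=(X_l,Y_l,A_l)_{l\in\mathbb Z},\qquad R_l=S_l-p(x).$$

**Lemma 4.** *The laws $Q_T$ are tight. Under any subsequential limit $Q$, with expectation $E$:*

*a) the law is invariant under the shift of $l$, the pattern $x$ has law $\mu$ and is independent of $Z$, and the $(X_l,Y_l)$ are independent with law $P$;*

*b) $E(R_0\mid x)=0$, $\ R_l=\Pi_xR_l$, and $A_l=\Pi_{X_l}A_l$;*

*c) $F_{l+1}-F_l=k(X_l,x)\,\Pi_xA_l$, and $S_l$ attains the maximum $\Phi_{I(x)}(F_l)$;*

*d) $E|F_0|<\infty$ and $2E(F_0\cdot R_0)\le N$, where $N=E\big(|A_0|^2k(X_0,X_0)\big)$.*

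*Proof.* For $c\in I$, define

$$L_{I,c}(F,S)=\Phi_I(F)-F_c-\tau\,\mathrm{Ent}(S)\ \ge\ -c_0 .$$

If $y$ is the vertex of a class $c\in I(x)$, then for every score vector $a$,

$$a\cdot(\theta(a)-y)=\Phi(a)-a_c-\tau\,\mathrm{Ent}(\theta(a))\ \ge\ L_{I(x),c}(\Pi_xa,\theta(a)).$$

For an integer $M\ge 1$, apply (M) to $\min(\ell_t,M)$ minus its conditional mean. With (6), this gives

$$2E_{Q_T}\sum_{c\in I(x)}p_c(x)\min\big(L_{I(x),c}(F_0,S_0),M\big)\le E_{Q_T}\big(|A_0|^2k(X_0,X_0)\big)+o(1).\tag{8}$$

For the class in $I(x)$ with the lowest score, we have $L_{I(x),c}\ge|F_0|_\infty-c_0$. By iii), therefore,

$$\delta\,E_{Q_T}\min(|F_0|_\infty,M)\le1+c_0+o(1).$$

This proves that $F_0$, and hence each $F_l$, is tight, and that $F_0$ is integrable under any limit. The other coordinates are bounded or have convergent laws. Thus $(Q_T)$ is tight. Assertion a) follows from the construction, since shifting $t$ changes an average of bounded terms by $O(1/T)$.

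The law of $x$ does not depend on $T$. Approximating Borel functions by continuous ones in $L^1(\mu)$, we see that along the subsequence

$$E_{Q_T}\big(b(x)\psi\big)\to E\big(b(x)\psi\big)\tag{9}$$

for every bounded Borel $b$ and every bounded continuous function $\psi$ of all the variables. In particular, conditions that are closed for each value of $I(x)$ pass to the limit.

b) Theorem 1 and (9) give $E(S_0\mid x)=p(x)$. Since $S_0$ is nonnegative, it vanishes outside $I(x)$, and so $R_0=\Pi_xR_0$.

By (7), $E(A_0\cdot u(X_0))=0$ for all $u\in\mathcal H$. Hence $E(A_0\mid X_0)=0$. For $c\notin I(X_0)$ we have $A_{0,c}\le Y_{0,c}=0$, which forces $A_{0,c}=0$. The coordinates of $A_0$ have sum zero, so $A_0=\Pi_{X_0}A_0$. Stationarity extends these identities to all $l$.

c) The first identity follows from (2), ii) and (9). If $\tau=0$, a class of $I(x)$ receives weight from $S_l$ only if its score is the highest in $I(x)$. If $\tau>0$, the quantity $S_{l,c}\,e^{-F_{l,c}/\tau}$ is the same for all $c\in I(x)$. Both conditions are closed. Under $Q$ the vector $S_l$ is supported in $I(x)$, so it is a maximizer on that face.

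d) Pass to the limit in (8), and then let $M\to\infty$ by monotone convergence. By c), the sum $\sum_cp_c(x)L_{I(x),c}(F_0,S_0)$ equals $F_0\cdot R_0$. ∎

#### 4.3.2 The energy balance

Let $\bar R_n=\frac1n\sum_{l=0}^{n-1}R_l$. By the ergodic theorem, $\bar R_n$ converges almost surely to a bounded shift invariant variable $\bar R$.

**Lemma 5.** $E(\bar R\mid x,Z)=0$ *and* $E(F_0\cdot\bar R)\le0$.

*Proof.* Consider the displacement

$$D_n=\sum_{l=0}^{n-1}A_l\,k(X_l,\cdot)\in\mathcal H.$$

It is a function of $Z$, and $\Pi_xD_n(x)=F_n-F_0$. We compute $E\|D_n\|^2$ in two ways.

*First computation.* Apply (M) to (4), with $u=\sum_{t-l\le s<t}a_sk(x_s,\cdot)$. In the limit, using $R_l=\Pi_xR_l$, we get

$$E\big(A_l\cdot D_l(X_l)\big)=-E\big(R_l\cdot D_l(x)\big)=-E\big(R_l\cdot(F_l-F_0)\big).$$

Expanding $\|D_{l+1}\|^2$ and summing over $l<n$ gives

$$\frac1nE\|D_n\|^2=N-2E(F_0\cdot R_0)+2E(F_0\cdot\bar R_n).\tag{10}$$

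In particular, $E\|D_n\|^2=O(n)$.

*The noise.* Define the $\mathcal H$-valued variable

$$W_n=D_n+n\,E\big(\bar R_n\,k(x,\cdot)\,\big|\,Z\big).\tag{11}$$

For a bounded continuous function $\psi(Z)$, the number $E(\psi\,\langle W_n,u_j\rangle)$ is, by (9), the limit of the average over $t$ of

$$\psi(Z)\sum_{l=0}^{n-1}m_{t+l}(u_j).$$

Apply (M) to the products of two distinct terms of this sum, and to their squares minus their conditional means. The average of the squared sum is then at most $2n\|u_j\|_\mu^2+o(1)$. The Cauchy–Schwarz inequality and the density of such $\psi$ in $L^2$ give

$$E\langle W_n,u_j\rangle^2\le2n\|u_j\|_\mu^2.\tag{12}$$

By (5), $E\|W_n\|^2=O(n)$. Dividing (11) by $n$ and letting $n\to\infty$, we find that $E(\bar R\cdot u(x)\mid Z)=0$ for every $u\in\mathcal H$. Since $x$ and $Z$ are independent and $\mathcal H$ is dense, this proves $E(\bar R\mid x,Z)=0$.

*No fixed direction diffuses.* We claim that

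$$E\langle D_n,u\rangle^2=o(n)\qquad\text{for every }u\in\mathcal H.\tag{13}$$

Since $E\|D_n\|^2=O(n)$, the vectors $u$ with this property form a closed subspace.

First let $u=\int\Pi_xb(x)\,k(x,\cdot)\,d\mu(x)$, where $b$ is a bounded Borel function with values in $\mathbb R^q$. Then

$$U_n:=\langle D_n,u\rangle=E\big((F_n-F_0)\cdot b(x)\,\big|\,Z\big).$$

The $F_n$ are integrable and identically distributed, so the $U_n$ are uniformly integrable. Moreover $|U_n|\le Kn$ for a constant $K$. For every $M$,

$$\frac1nEU_n^2\le\frac{M^2}n+K\,E\big(|U_n|\,1\{|U_n|>M\}\big),$$

and (13) follows for this $u$.

If $u$ is orthogonal to all these vectors, then $\Pi_xu(x)=0$ for $\mu$-almost every $x$. By Lemma 4 b), $\langle D_n,u\rangle=\sum_lA_l\cdot u(X_l)=0$. This proves (13).

*Second computation.* Take the inner product of (11) with $D_n$:

$$\frac1nE\|D_n\|^2=\frac1nE\langle D_n,W_n\rangle-E\big((F_n-F_0)\cdot\bar R_n\big).\tag{14}$$

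Put $d_{n,j}=\big(E\langle D_n,u_j\rangle^2/n\big)^{1/2}$. By (12), the first term on the right is at most $\sqrt2\sum_jd_{n,j}\|u_j\|_\mu$ in absolute value. The sequences $(d_{n,j})_j$ are bounded in $\ell^2$, and tend to zero coordinatewise by (13). By (5), this term tends to zero.

In the second term, $\bar R_n-\bar R$ is bounded and tends to zero in probability, while $F_n-F_0$ is uniformly integrable. We may thus replace $\bar R_n$ by $\bar R$, with an error $o(1)$. But $E((F_n-F_0)\cdot\bar R)=0$, because $\bar R$ is invariant.

Hence $E\|D_n\|^2=o(n)$. Returning to (10), and using Lemma 4 d),

$$2E(F_0\cdot\bar R)=2E(F_0\cdot R_0)-N\le0.\qquad∎$$

#### 4.3.3 Ties

Let $\mathcal X_0$ be the set of patterns that are not atoms of $\mu$.

**Lemma 6.** *Almost surely on $\{x\in\mathcal X_0\}$, the maximum $\Phi_{I(x)}(F_0)$ is attained at only one point.*

*Proof.* If $\tau>0$, this follows from the strict concavity of the entropy. Let $\tau=0$, and fix a set of classes $I$.

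We first split $\{x\in\mathcal X_0:I(x)=I\}$, up to a null set, into countably many Borel sets $V$ of positive measure such that

$$\mu\{x'\in V:\ |x'-x|=s\}=0\qquad\text{for all }x\in V,\ s\ge0.\tag{15}$$

For $j=1,\dots,d$ in turn, remove the affine subspaces of dimension $j$ that meet the remaining set in positive measure. They are countably many, because two of them intersect in a lower dimension, where no mass remains. This produces countably many pieces $V$. Each lies in an affine subspace $L$ and has no mass on any proper affine subspace of $L$. Two distinct spheres of $L$ intersect inside such a proper subspace. Hence only countably many spheres of $L$ meet $V$ in positive measure. Deleting their centers from $V$ gives (15).

Fix a piece $V$, a compact set $V'\subset V$ of positive measure, and two classes $c\ne c'$ in $I$. Put $b_l=A_{l,c}-A_{l,c'}$, which is an integer.

When the training pattern falls in $V'$, each of the labels $c$ and $c'$ has conditional probability at least $\delta$. They give different values of $a_{t,c}-a_{t,c'}$, so at least one gives a nonzero value. Apply (M) along the residue classes of $t$ modulo $n$. It shows that the closed event

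$$\{X_l\in V'\text{ and }|b_l|\ge1\text{ for some }0\le l<n\}$$

has $Q_T$-probability at least $1-(1-\delta\mu(V'))^n-o(1)$. Under $Q$, such an index $l\ge0$ therefore exists almost surely.

On $\{x\in V\}$, the difference $\Gamma_n=F_{n,c}-F_{n,c'}$ satisfies

$$\Gamma_n-\Gamma_0=\sum_{i=0}^{n-1}b_i\,k(X_i,x).$$

Consider any fixed integers $\beta_0,\dots,\beta_{n-1}$ with $\beta_l\ne0$. Condition on $x$ and on the $X_i$ with $i\ne l$. By (15) and iv), the event

$$\Big\{x\in V,\ X_l\in V',\ \sum_i\beta_ik(X_i,x)=0\Big\}$$

has probability zero. There are countably many choices of these integers. Thus, almost surely on $\{x\in V\}$, we have $\Gamma_n\ne\Gamma_0$ for all large $n$. By Poincaré's recurrence theorem, $Q(x\in V,\ \Gamma_0=0)=0$.

Taking the union over $I$, $V$, $c$ and $c'$ shows that there are no ties. ∎

#### 4.3.4 End of the proof

Put $G_l=E(F_l\mid x,Z)$. The increments of $F_l$ are functions of $(x,Z)$, so $h=F_l-G_l$ does not depend on $l$. The $\sigma$-field generated by $(x,Z)$ is preserved by the shift. Hence $h$ is shift invariant. It is integrable, and $E(h\mid x,Z)=0$. By invariance and Lemma 5,

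$$E(h\cdot R_0)=E(h\cdot\bar R)=E(F_0\cdot\bar R)\le0.$$

Let $S^*$ be a maximizer for $\Phi_{I(x)}(G_0)$, chosen as a measurable function of $(x,Z)$. Since $E\big(h\cdot(S^*-p(x))\big)=0$, we get $E\big(h\cdot(S_0-S^*)\big)\le0$. On the other hand,

$$\begin{aligned}h\cdot(S_0-S^*)={}&\big[\Phi_{I(x)}(F_0)-F_0\cdot S^*-\tau\,\mathrm{Ent}(S^*)\big]\\&+\big[\Phi_{I(x)}(G_0)-G_0\cdot S_0-\tau\,\mathrm{Ent}(S_0)\big].\end{aligned}$$

Both brackets are nonnegative, so both vanish almost surely. In particular, $S^*$ is also a maximizer for $F_0$. By Lemma 6, $S_0=S^*$ on $\{x\in\mathcal X_0\}$. On this event the output is therefore a function of $(x,Z)$ alone.

Given $\gamma>0$, choose a bounded continuous function $\psi(x,Z)$ such that

$$E\big(|S_0-\psi(x,Z)|\,1\{x\in\mathcal X_0\}\big)\le\gamma.$$

Let $\psi_T(x)$ and $\psi_\infty(x)$ be the means of $\psi(x,Z)$ over $Z$ under $Q_T$ and under $Q$. Along the subsequence, we have three facts.

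- Since $v_T(x)=E_{Q_T}(S_0\mid x)$, relation (9) gives $\limsup\int_{\mathcal X_0}|v_T-\psi_T|\,d\mu\le\gamma$.
- The functions $\psi_T$ converge to $\psi_\infty$ pointwise and boundedly.
- Since $E(S_0\mid x)=p(x)$, we have $\int_{\mathcal X_0}|\psi_\infty-p|\,d\mu\le\gamma$.

As $\gamma$ is arbitrary, $\int_{\mathcal X_0}|v_T-p|\,d\mu\to0$ along the subsequence. At each atom of $\mu$, Theorem 1 gives $v_T(x)\to p(x)$, and dominated convergence handles the sum over the atoms. By tightness, every subsequence has a further subsequence to which this argument applies. Hence $\int|v_T-p|\,d\mu\to0$.

Finally, the excess of the error of the vote over the Bayes error is at most $\sum_c\int|v_{T,c}-p_c|\,d\mu$. This proves Theorem 2. ∎

## 5 Conclusion

A stochastic gradient algorithm can be consistent even when the minimum of its cost is useless. With rich features, the Perceptron makes mistakes at the rate of the nearest neighbor rule on every problem. Under assertion iii), it answers each class with a frequency equal to the conditional probability of that class, so its vote converges to the Bayes rule. Redrawing a fixed fraction of the labels extends this consistency to all distributions.

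Two questions remain open. The proof gives no rate of convergence. It also does not cover the rule without redrawn labels when a class probability takes arbitrarily small positive values, because assertion iii) is what makes the scores integrable in Lemma 4.
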